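\documentclass[11pt]{article}
\usepackage{hyperref}
\usepackage{mathpazo}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Fset}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNPpoly}{\mathsf{coNP}/\mathsf{poly}}
\newcommand{\WK}{\mathsf{WK}[1]}
\DeclareMathOperator{\minrank}{minrk}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\Ind}{Ind}
\newcommand{\SC}{\textsc{Directed Storage Capacity}}
\newcommand{\DIC}{\textsc{Directed Dual Index Coding}}
\newcommand{\DMR}{\textsc{Directed Dual Minrank}}
\newcommand{\Cover}{\textsc{Set Cover}}

\begin{document}

\title{{\bf No Polynomial Kernels for Storage Capacity and Dual Index Coding in Directed Graphs}}
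\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a graph and an integer $k$, one may ask whether $k$ symbols can be stored on the vertices so that each vertex is recoverable from its neighbors, or whether an index code, linear or not, can save $k$ transmissions. Haviv (2025) proved that on undirected graphs these problems have kernels with at most $3k$ vertices, and asked whether his results extend to directed graphs.

We show that the kernels do not extend. For every fixed alphabet of size at least $2$ and for every field, the directed versions of the storage capacity, dual index coding, and dual minrank problems have no kernel of polynomial size, unless $\NP \subseteq \coNPpoly$. This holds even when the input includes a feedback vertex set of size $k$. The problems are also $\WK$-hard, which is evidence against polynomial Turing kernels. In addition, we prove with no complexity assumption that preserving these quantities under all deletions from a feedback vertex set of size $k$ may require $2^{\Omega(k)}$ vertices. The main tool is a coding network with $O(d+m)$ demands, every solution of which singles out one of $2^d$ destinations for a list of $m$ messages.
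\end{abstract}

\section{Introduction}

Consider servers placed on the vertices of a directed graph $D$, each holding one symbol from an alphabet of size $q$. When a server fails, its symbol has to be rebuilt from the symbols of its in-neighbors. The number of symbols' worth of data that such a system can hold is the storage capacity $\Capa_q(D)$, studied by Mazumdar~\cite{Mazumdar15} and by Shanmugam and Dimakis~\cite{ShanmugamD14}. The same quantity appears in the work of Riis~\cite{Riis07} as the guessing number of $D$.

In the index coding problem of Birk and Kol~\cite{BirkKol98}, the $n$ vertices of $D$ are receivers. Each of them wants one symbol and already knows the symbols wanted by its in-neighbors. The length of a shortest broadcast that satisfies them all is denoted by $\Ind_q(D)$. For linear codes over a field $\Fset$, the optimal length is the minrank $\minrank_\Fset(D)$ of Haemers~\cite{Haemers78}, as shown by Bar-Yossef, Birk, Jayram, and Kol~\cite{BBJK11}. Since $n$ transmissions always suffice, the differences $n-\Ind_q(D)$ and $n-\minrank_\Fset(D)$ measure the benefit of the side information. We refer to these two differences and to $\Capa_q(D)$ as {\em savings}.

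The problem of deciding whether a saving is at least $k$ was considered for small $k$ by Dau, Skachek, and Chee~\cite{DauSC14}. Haviv~\cite{Haviv25} treated $k$ as a parameter. Using crown decompositions, he showed that for each of the three savings, an instance on an undirected graph can be reduced in polynomial time to an equivalent one with at most $3k$ vertices. He then asked whether his results can be generalized to directed graphs. More recently, Perles and Weinstein~\cite{PW26} gave an algorithm for the minrank over a finite field that is efficient on graphs of small treewidth, and that also applies to directed graphs.

The directed setting is the natural one for index coding, since side information need not be mutual. It also contains the multiple-unicast problem of network coding~\cite{Riis07,EEL15}. Moreover, it shares the feature on which the undirected kernels rest. An undirected graph with a small saving has no large matching, and hence has a small vertex cover. Likewise, a directed graph with a small saving has few disjoint cycles, and hence, by the theorem of Reed, Robertson, Seymour, and Thomas~\cite{RRST96}, has a small feedback vertex set. The question is whether the acyclic remainder of the graph can be compressed.

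We recall the relevant notions from parameterized complexity (see~\cite{Cygan15}). A {\em polynomial compression} of a parameterized problem is a polynomial-time algorithm that maps an instance with parameter $k$ to an equivalent instance, of bit size $k^{O(1)}$, of some fixed problem. If the target is the original problem, it is called a {\em polynomial kernel}. A {\em polynomial Turing kernel} is a polynomial-time algorithm that solves the problem with the help of an oracle for instances of size $k^{O(1)}$. Hermelin, Kratsch, So{\l}tys, Wahlstr\"om, and Wu~\cite{HKSWW15} introduced the class $\WK$ and conjectured that no $\WK$-hard problem has a polynomial Turing kernel.

\subsection{Our Contribution}

We answer the kernelization part of Haviv's question in the negative, for all three problems. The input of each problem below is a directed graph $D$ on $n$ vertices and an integer $k$, which serves as the parameter. For a field $\Fset$, the problem $\DMR_\Fset$ asks whether $\minrank_\Fset(D) \leq n-k$.

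\begin{theorem}\label{thm:MR}
For every field $\Fset$, the $\DMR_\Fset$ problem has no polynomial compression unless $\NP \subseteq \coNPpoly$. This holds even if a feedback vertex set of size $k$ is given with the input.
\end{theorem}

We next turn to codes that need not be linear. For an integer $q \geq 2$, the problem $\SC_q$ asks whether $\Capa_q(D) \geq k$, and the problem $\DIC_q$ asks whether $\Ind_q(D) \leq n-k$.

\begin{theorem}\label{thm:Cap}
For every integer $q \geq 2$, neither $\SC_q$ nor $\DIC_q$ has a polynomial compression unless $\NP \subseteq \coNPpoly$. This holds even if a feedback vertex set of size $k$ is given with the input.
\end{theorem}

The same reduction provides evidence against Turing kernels.

\begin{theorem}\label{thm:WK}
For every field $\Fset$ and every integer $q \geq 2$, the problems in Theorems~\ref{thm:MR} and~\ref{thm:Cap} are $\WK$-hard.
\end{theorem}

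Our proofs also show that the conclusions of these three theorems hold for deciding the solvability of an acyclic multiple-unicast network, parameterized by the number of source--sink pairs. This applies both to scalar linear codes over any field and to arbitrary codes over any fixed alphabet.

The last result needs no complexity assumption, and it places no limit on running time. Let $\psi$ be one of the savings, and let $T$ be a set of vertices of $D$. Say that a directed graph $D'$ whose vertex set contains $T$ {\em mimics} $(D,T)$ if the difference $\psi(D-X)-\psi(D'-X)$ is the same for all $X \subseteq T$.

\begin{theorem}\label{thm:mimic}
For each of the three savings, over every fixed alphabet or field, there is a constant $c>0$ for which the following holds for infinitely many $k$. There is a directed graph $D$ with a feedback vertex set $T$ of size $k$, such that every directed graph that mimics $(D,T)$ has at least $2^{ck}$ vertices.
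\end{theorem}

In an undirected graph with a vertex cover $T$, the reduction rules of~\cite{Haviv25} give a mimicking graph on at most $2|T|$ vertices. Indeed, take a maximum matching between $T$ and the other vertices, and discard the unmatched vertices outside $T$. Each of them is isolated or lies in a crown whose head is contained in $T$. Theorem~\ref{thm:mimic} also separates coding from flows, because all minimum vertex cuts between subsets of $k$ terminals in a directed graph can be preserved with $O(k^3)$ vertices, as shown by Kratsch and Wahlstr\"om~\cite{KW20}.

Our proofs use a network that we call a {\em selector}. It is shaped like a binary tree of depth $d$, and it passes a list of messages from the root to one leaf. At each level, a control message has to cross all the vertices of one of the two children, and thereby blocks that child. Paths that block one another are a familiar device in hardness proofs for disjoint paths~\cite{FHW80,Slivkins10,BTY11}, and binary addresses are standard in kernelization lower bounds~\cite{DLS14}. Neither device is sound for codes as it stands, for two reasons. First, a code can add a message to a blocking path and subtract it later. We prevent this by forcing the symbols that enter a blocking path to be independent, so that there is nothing to subtract with. Second, if $q$ is composite, a code can split every symbol into two parts and send them to different children, after which both children have room to spare. We prevent this with a gadget that turns any such split into a solution, over a smaller alphabet, of a network of Connelly and Zeger~\cite{CZ17} that has none.

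Two recent preprints~\cite{DFVS1,DFVS2} rule out polynomial kernels for the directed feedback vertex set problem under the same assumption. The size of a minimum feedback vertex set is only an upper bound on the savings, and we do not use those results.

We note two limits of this work. It does not decide whether the directed problems are fixed-parameter tractable. It also concerns only codes with one symbol per vertex over a fixed alphabet or field, and makes no claim about the limiting rates over growing alphabets.

\subsection{Outline}
Section~\ref{sec:prelim} contains the definitions and the translation from coding networks to directed graphs. In Section~\ref{sec:lower}, we build the selector and use it to prove Theorems~\ref{thm:MR},~\ref{thm:Cap},~\ref{thm:WK}, and~\ref{thm:mimic}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Directed graphs have no loops. We write $N^-(v)$ for the set of in-neighbors of a vertex $v$, and $D-X$ for the graph obtained from $D$ by deleting a vertex set $X$. The set $X$ is a feedback vertex set if $D-X$ is acyclic. We put $[n]=\{1,\ldots,n\}$ and identify an alphabet of size $q$ with $\Z_q$. The length of a binary string $a$ is denoted by $|a|$, and $ab$ is the string obtained by appending a bit $b$ to $a$. Given functions on a common domain, we say that $f_1,\ldots,f_r$ {\em determine} $g$ if $g$ is a function of $(f_1,\ldots,f_r)$.

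\subsection{Storage Capacity, Index Coding, and Minrank}

Let $D=(V,E)$ be a directed graph on $n$ vertices. A {\em storage code} for $D$ is a set $C \subseteq \Z_q^V$ on which each coordinate $x_v$ is determined by the coordinates in $N^-(v)$. The maximum of $\log_q|C|$ over all storage codes is $\Capa_q(D)$.

An {\em index code} of length $\ell$ is a map $\Phi:\Z_q^V \to \Z_q^\ell$ such that each $x_v$ is determined by $\Phi(x)$ together with the coordinates in $N^-(v)$. The least possible $\ell$ is $\Ind_q(D)$. Every fiber of $\Phi$ is a storage code, and some fiber has at least $q^{n-\ell}$ elements. Hence
\begin{equation}\label{eq:duality}
n-\Ind_q(D) \leq \Capa_q(D).
\end{equation}

A matrix $A \in \Fset^{V \times V}$ {\em represents} $D$ if its diagonal entries are nonzero and $A_{v,u}=0$ whenever $u \notin N^-(v) \cup \{v\}$. The least rank of such a matrix is $\minrank_\Fset(D)$.

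\subsection{Coding Networks}

A {\em network} is an acyclic directed graph with designated {\em sources}, which have no incoming arcs, and designated {\em sinks}, which have no outgoing arcs. Each source holds its own {\em message}, a variable ranging over the alphabet, and we use the same name for both. Each sink {\em demands} one message. A {\em code} specifies, for every vertex that is not a source, one symbol as a function of the symbols at its in-neighbors. Thus every vertex has a {\em value}, which is a function of the messages. A code is a {\em solution} if the value of every sink determines the message that it demands. In that case we may assume that the two are equal.

We work in two kinds of {\em models}. In the linear model over a field $\Fset$, the alphabet is $\Fset$ and all functions are linear. In the $q$-ary model, the alphabet is $\Z_q$ and the functions are arbitrary. The model of the saving $n-\minrank_\Fset$ is the former, and the model of $\Capa_q$ and $n-\Ind_q$ is the latter. In both models, setting some messages to zero leaves a code of the same kind in the remaining messages.

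\begin{lemma}\label{lemma:count}
In either model, suppose that the values $f_1,\ldots,f_r$ of $r$ vertices determine $r$ distinct messages. Then $(f_1,\ldots,f_r)$ depends only on these messages and is a bijective function of them.
\end{lemma}

\begin{proof}
In the linear model, the $r$ messages lie in the span of $f_1,\ldots,f_r$, so the two spans are equal. In the $q$-ary model, associate with each assignment to the $r$ messages the set of tuples $(f_1,\ldots,f_r)$ that can occur with it. These are $q^r$ nonempty disjoint subsets of $\Z_q^r$, so each is a singleton.
\end{proof}

A network is {\em unicast} if every message is demanded by exactly one sink. Repeated demands can be removed with the butterfly gadget of Dougherty and Zeger~\cite{DZ06}, as follows. Let $t_1,t_2$ be two sinks that demand the same message $x$. To {\em merge} them, turn them into ordinary vertices and add
\begin{itemize}
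\item a source $z$ and a vertex $w$ with in-neighbors $t_1$ and $z$,
\item a sink that demands $x$, with in-neighbors $w$ and $z$, and
\item a sink that demands $z$, with in-neighbors $w$ and $t_2$.
\end{itemize}

\begin{lemma}[\cite{DZ06}]\label{lemma:merge}
In either model, merging two sinks does not affect solvability.
\end{lemma}

\begin{proof}
A solution of the old network extends by giving $w$ the value $x+z$. Conversely, consider a solution of the new network. The old vertices do not depend on $z$. Since $w$ and $z$ determine $x$, setting $z=0$ shows that $t_1$ determines $x$. Next, $w$ and $t_2$ determine $z$, and therefore also $x$. By Lemma~\ref{lemma:count}, the pair $(w,t_2)$ is a bijective function of $(x,z)$. Hence $t_2$ is a function of $x$ alone that takes every value, so it determines $x$.
\end{proof}

Merging keeps the number of sinks unchanged. Therefore, a network with $k$ sinks in which every message is demanded can be turned into a unicast network with $k$ sources.

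For a unicast network $\calN$, let $D(\calN)$ be the directed graph obtained by adding an arc from every sink to the source of the message that it demands. The sources form a feedback vertex set of $D(\calN)$. The next lemma follows the arguments of Riis~\cite{Riis07} and of Effros, El Rouayheb, and Langberg~\cite{EEL15}.

\begin{lemma}\label{lemma:digraph}
Let $\calN$ be a unicast network with $k$ sources, and let $\psi$ be one of the three savings. Then $\psi(D(\calN)) \leq k$, with equality if and only if $\calN$ is solvable in the model of $\psi$.
\end{lemma}

\begin{proof}
Put $D=D(\calN)$. In a storage code $C$ for $D$, the recovery functions form a code for $\calN$, and they compute every codeword from its restriction to the sources. Hence $|C| \leq q^k$. If equality holds, then every assignment to the sources extends to a codeword. The only in-neighbor of a source is its sink, so the code is a solution. The same argument applies to the kernel of a matrix that represents $D$, where the recovery functions are linear. Together with~\eqref{eq:duality}, this proves the upper bound and the ``only if'' part.

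Now suppose that $\calN$ has a solution. If it is linear, take the matrix whose rows express the local functions of the non-source vertices and the equality of each source with its sink. It represents $D$, and its kernel has dimension $k$.

In the $q$-ary model, we construct an index code. Given $x \in \Z_q^V$, run the solution on the restriction of $x$ to the sources, and let $\hat{x}_v$ be the resulting symbol at $v$. Broadcast $x_v+\hat{x}_v$ for each of the $n-k$ non-source vertices $v$. Every receiver $v$ then knows $\hat{x}_u$ for all $u \in N^-(v)$. If $v$ is a source, this reveals $x_v$. Otherwise, $v$ computes $\hat{x}_v$ and subtracts it from $x_v+\hat{x}_v$. Thus $\Ind_q(D) \leq n-k$, and~\eqref{eq:duality} gives $\Capa_q(D) \geq k$.
\end{proof}

For the $q$-ary model we need the following result.

\begin{theorem}[\cite{CZ17}]\label{thm:CZ}
For every integer $q \geq 2$, there is a network that is solvable in the $q$-ary model but is not solvable in the $q'$-ary model for any $q'$ with $2 \leq q'<q$.
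\end{theorem}

In~\cite{CZ17} the symbols are carried by edges. To obtain a network in our sense, take one vertex for each message, each edge, and each demand.

\subsection{Kernelization Lower Bounds}

A {\em polynomial parameter transformation} is a polynomial-time many-one reduction between parameterized problems in which the new parameter is bounded by a polynomial in the old one. If the target of such a reduction has a polynomial compression, then so does the original problem. Hardness for $\WK$ is defined with respect to these reductions.

In the $\Cover$ problem, we are given a family $\calS$ of subsets of $[m]$ and an integer $\ell$, and we ask whether $[m]$ is the union of at most $\ell$ members of $\calS$.

\begin{theorem}[\cite{DLS14,HKSWW15}; see also {\cite[Chapter~15]{Cygan15}}]\label{thm:cover}
The $\Cover$ problem parameterized by $m$ is $\WK$-complete, and it has no polynomial compression unless $\NP \subseteq \coNPpoly$.
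\end{theorem}

\section{Lower Bounds for Storage Capacity and Dual Index Coding}\label{sec:lower}

We first construct a gadget that forces a binary choice. We then combine $d$ such choices into a choice among $2^d$ leaves, and use the leaves to encode the sets of a $\Cover$ instance. Throughout this section the model is fixed, and the constants hidden in the $O$ notation may depend on $q$.

\subsection{Switches}

Let $v$ be a vertex whose in-neighbors are exactly two sources $h_0,h_1$. We say that $v$ {\em hides} $h_b$ in a given code if there is a symbol $\gamma$ such that, for every value of $h_b$, some value of $h_{1-b}$ makes $v$ equal to $\gamma$.

\begin{definition}[Switch]
A {\em switch} is a network with two sources $h_0,h_1$ and a vertex $v$ whose in-neighbors are exactly $h_0,h_1$, in which every other message is demanded, such that
\begin{enumerate}
\item for each $b \in \{0,1\}$, there is a solution in which the value of $v$ is $h_b$, and
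\item in every solution, $v$ hides $h_0$ or $h_1$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lemma:switch}
Every model has a switch.
\end{lemma}

\begin{proof}
In the linear model, the vertices $h_0,h_1,v$ alone form a switch. Indeed, a value $\lambda_0h_0+\lambda_1h_1$ hides $h_0$ if $\lambda_1 \neq 0$ and hides $h_1$ if $\lambda_1=0$, in both cases with $\gamma=0$.

For the $q$-ary model, let $\calT$ be the network from Theorem~\ref{thm:CZ}, and let $U$ be its vertex set. We may assume that every message of $\calT$ is demanded, by attaching a sink directly to its source if necessary. Let $*$ be a new index. For each $u \in U \cup \{*\}$, create two sources $h_{u,0},h_{u,1}$ and a vertex $v_u$ with these two in-neighbors. The distinguished vertices of the switch are $h_{*,0}$, $h_{*,1}$, and $v_*$.

To {\em guard} a vertex $e$ by $(u,b)$ means to add an arc from $h_{u,b}$ to $e$, and to add a new sink that demands $h_{u,b}$ and has in-neighbors $e$ and $v_u$. The rest of the switch consists of two parts.
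\begin{enumerate}
\item[(A)] For each $u \in U$ and $b \in \{0,1\}$, add a new source with arcs to two new vertices, and a sink that demands its message and has these two vertices as in-neighbors. Guard one of the two vertices by $(u,b)$ and the other by $(*,1-b)$.
\item[(B)] Add two copies of the graph of $\calT$, made of ordinary vertices. Denote the copies of $u \in U$ by $u^0$ and $u^1$, and guard $u^b$ by $(u,b)$. For each source $u$ of $\calT$, add a source $p_u$ with arcs to $u^0$ and $u^1$. For each sink $t$ of $\calT$ that demands $u$, add a sink that demands $p_u$ and has in-neighbors $t^0$ and $t^1$.
\end{enumerate}

For the first property, fix $b$. Give every $v_u$ the value $h_{u,b}$, and give every vertex guarded by a pair $(u,1-b)$ the value $h_{u,1-b}$. This satisfies the sinks of all the guards. In each gadget of (A), one of the two vertices remains free, and it forwards the message. In (B), copy $b$ remains free, and it runs a solution of $\calT$.

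For the second property, fix a solution. Let $\kappa_{u,b}$ be the largest number of values of $h_{u,b}$ that occur together with a single value of $v_u$. Some value of $v_u$ is attained on at least $q$ of its $q^2$ inputs, so
\begin{equation}\label{eq:kappa}
\kappa_{u,0} \cdot \kappa_{u,1} \geq q \qquad \text{for all } u \in U \cup \{*\}.
\end{equation}

We claim that if $e$ is guarded by $(u,b)$, then $h_{u,b}$ can be fixed so that $e$ takes at most $q/\kappa_{u,b}$ values as all the other messages vary. To see this, take a value $\gamma$ of $v_u$ that occurs with $\kappa_{u,b}$ values $\alpha$ of $h_{u,b}$. For each such $\alpha$, let $R_\alpha$ be the range of $e$ when $h_{u,b}=\alpha$. There is no path from $h_{u,1-b}$ to $e$, so we can adjust $h_{u,1-b}$ to make $v_u=\gamma$ without changing $e$. Since $e$ and $v_u$ determine $h_{u,b}$, the sets $R_\alpha$ are pairwise disjoint. The smallest of them proves the claim.

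Apply the claim to the two guarded vertices of a gadget in (A). Together they determine a message, which has $q$ possible values. It follows that
\[\kappa_{u,b} \cdot \kappa_{*,1-b} \leq q \qquad \text{for all } u \in U \text{ and } b \in \{0,1\}.\]
Multiplying these inequalities for $b=0,1$ and comparing with~\eqref{eq:kappa} for $u$ and for $*$, we see that all four are equalities. Hence $\kappa_{u,b}$ does not depend on $u$. Denoting it by $\kappa_b$, we have $\kappa_0\kappa_1=q$.

Now use the claim to fix every $h_{u,b}$ with $u \in U$, so that each $u^0$ takes at most $\kappa_1$ values and each $u^1$ takes at most $\kappa_0$ values. Let $u$ be a source of $\calT$. The pair $(u^0,u^1)$ is now a function of $p_u$. This function is injective, because $p_u$ is demanded and has no other out-neighbors. It is therefore a bijection onto a product of two sets, of sizes $\kappa_1$ and $\kappa_0$. Thus the values of the vertices $u^b$, taken over all sources $u$ of $\calT$ and both bits $b$, can be chosen independently.

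If a sink $t$ of $\calT$ demands $u$, then $t^0$ and $t^1$ determine $p_u$, and hence $u^0$. Fixing the inputs of copy $1$, we find that $t^0$ determines $u^0$. So, after renaming the symbols, copy $0$ is a solution of $\calT$ over an alphabet of size $\kappa_1$. By the choice of $\calT$, either $\kappa_1=q$, or $\kappa_1=1$ and $\kappa_0=q$. Finally, $\kappa_b=q$ means precisely that $v_*$ hides $h_{*,b}$.
\end{proof}

\subsection{The Selector}

Let $d,m \geq 1$ be integers, and put $r=2d+m$. The {\em $(d,m)$-selector} has sources $x_1,\ldots,x_r$. We call $x_1,\ldots,x_{2d}$ the {\em control messages}, and we call the last $m$ messages the {\em payload}. The network has the following parts.

\begin{description}
\item[The tree.] For every binary string $a$ with $|a| \leq d$ and every $j$ with $2|a|<j \leq r$, there is a vertex $(a,j)$. These vertices form the {\em node} $a$, whose {\em level} is $|a|$. If $a$ is the empty string, then $(a,j)$ is the source $x_j$. For every $i \in [d]$, $a \in \{0,1\}^{i-1}$, and $b \in \{0,1\}$, add the arcs $(a,j) \to (ab,j)$ for $2i<j \leq r$, as well as the path
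\[(a,2i-1+b) \to (ab,2i+1) \to (ab,2i+2) \to \cdots \to (ab,r).\]
\item[Switches.] For every $i \in [d]$, add a copy of the switch from Lemma~\ref{lemma:switch} in which $h_0=x_{2i-1}$, $h_1=x_{2i}$, and all other vertices are new. Its distinguished vertex is called $v_i$.
\item[Holding sinks.] For every $j \in [r]$, add a sink $s_j$ that demands $x_j$. Its in-neighbors are all the vertices $(a,j)$ on the last level where the index $j$ occurs. This is level $\lceil j/2 \rceil-1$ for a control message, and level $d$ for a payload message.
\item[Blocking sinks.] For every $i \in [d]$ and $b \in \{0,1\}$, add a sink $t_{i,b}$ that demands $x_{2i-1+b}$. Its in-neighbors are $v_i$ and the vertices $(ab,r)$ for all $a \in \{0,1\}^{i-1}$.
\end{description}

The selector is acyclic, and all its messages are demanded. It has $O(2^d(d+m))$ vertices but only $O(d+m)$ sinks. The nodes on level $d$ are its {\em leaves}. We show that the payload can be sent to any one leaf, and that in a suitable sense it cannot be sent to two.

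\begin{lemma}\label{lemma:complete}
For every leaf $z \in \{0,1\}^d$, the selector has a solution in which the value of $(z,j)$ is $x_j$ for all $2d<j \leq r$.
\end{lemma}

\begin{proof}
For every prefix $a$ of $z$, give each vertex $(a,j)$ the value $x_j$. This satisfies the holding sinks. Next, let $i \in [d]$, let $a$ be the prefix of $z$ of length $i-1$, and put $b=1-z_i$. Send $x_{2i-1+b}$ along the path through the node $ab$, which satisfies $t_{i,b}$. Solve the $i$th switch so that $v_i$ has the value $x_{2i-1+z_i}$, which satisfies $t_{i,z_i}$. All remaining vertices of the tree get the value $0$.
\end{proof}

\begin{lemma}\label{lemma:sound}
For every solution of the selector there is a leaf $z$ such that, once all control messages are set to zero, every vertex of every leaf other than $z$ has a constant value.
\end{lemma}

\begin{proof}
Call a node {\em constant} if all its vertices have constant values. We prove by induction on $i \in \{0,\ldots,d\}$ that, once $x_1,\ldots,x_{2i}$ are set to zero, all nodes on level $i$ except at most one are constant. This is trivial for $i=0$.

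Let $i \geq 1$. Set $x_1,\ldots,x_{2i-2}$ to zero, and let $a$ be a node on level $i-1$ such that all other nodes on that level are constant. Their descendants are then constant as well. For $2i-1 \leq j \leq r$, let $y_j$ be the value of $(a,j)$.

The values $y_{2i-1},\ldots,y_r$ determine all the values of the tree on levels $i-1,\ldots,d$. These levels contain all in-neighbors of the sinks $s_{2i-1},\ldots,s_r$. So $y_{2i-1},\ldots,y_r$ determine $x_{2i-1},\ldots,x_r$, and by Lemma~\ref{lemma:count} they form a bijective function of these messages. Moreover, for $j \in \{2i-1,2i\}$, all in-neighbors of $s_j$ other than $(a,j)$ are constant. For these two indices, $y_j$ therefore determines $x_j$, and by the same lemma it is a bijective function of $x_j$ alone. Consequently, we may regard
\[x_{2i-1},\ x_{2i},\ y_{2i+1},\ \ldots,\ y_r\]
as independent variables: every assignment to them arises from exactly one assignment to $x_{2i-1},\ldots,x_r$.

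The solution restricts to a solution of the $i$th switch, so there is a bit $b$ for which $v_i$ hides $h=x_{2i-1+b}$. Let $\gamma$ be a symbol that witnesses this, and let $h'=x_{2i-b}$ be the other in-neighbor of $v_i$. For $2i<j \leq r$, let $c_j$ be the value of $(ab,j)$. By the structure of the path through the node $ab$,
\begin{itemize}
\item $c_j$ is a function of $h,y_{2i+1},\ldots,y_j$, and
\item $c_r$ is a function of $c_j,y_{j+1},\ldots,y_r$.
\end{itemize}
Also, $v_i$ and $c_r$ determine $h$, because all other in-neighbors of $t_{i,b}$ are constant.

We claim that every $c_j$ determines $h$. Otherwise, there are two assignments that differ on $h$ and give the same value to $c_j$. In both of them, change $y_{j+1},\ldots,y_r$ to zero, and change $h'$ so that $v_i=\gamma$. These changes affect neither $h$ nor $c_j$. The two new assignments agree on $c_r$ and on $v_i$ but differ on $h$, a contradiction.

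By Lemma~\ref{lemma:count}, every $c_j$ is a function of $h$ alone. Hence the node $ab$ becomes constant once $x_{2i-1}$ and $x_{2i}$ are also set to zero. The only node on level $i$ that may then be nonconstant is the other child of $a$, which completes the induction.
\end{proof}

\subsection{The Reduction}

Let $d,m,\ell \geq 1$, and let $\calS=(S_z)_{z \in \{0,1\}^d}$ be a list of subsets of $[m]$. Take $\ell$ copies of the $(d,m)$-selector that share their payload sources and are otherwise disjoint. For each $j \in [m]$, add a vertex $w_j$ whose in-neighbors are the vertices $(z,2d+j)$, in all $\ell$ copies, for which $j \in S_z$. For a set $J \subseteq [m]$, let $\calN(\calS,\ell,J)$ be the network in which each $w_j$ with $j \in J$ is a sink that demands the payload message $x_{2d+j}$, while the other vertices $w_j$ are ordinary vertices.

\begin{lemma}\label{lemma:cover}
The network $\calN(\calS,\ell,J)$ is solvable if and only if $J$ is contained in the union of at most $\ell$ members of $\calS$.
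\end{lemma}

\begin{proof}
Suppose that $J \subseteq S_{z^1} \cup \cdots \cup S_{z^\ell}$, where repetitions are allowed. Solve the $i$th selector as in Lemma~\ref{lemma:complete}, with the leaf $z^i$. Then every $w_j$ with $j \in J$ has an in-neighbor whose value is $x_{2d+j}$.

Conversely, a solution restricts to a solution of each selector. Let $z^1,\ldots,z^\ell$ be the leaves given by Lemma~\ref{lemma:sound}, and set the control messages of all the selectors to zero. If $j$ lies in none of the sets $S_{z^i}$, then all in-neighbors of $w_j$ are constant, so $w_j$ does not determine $x_{2d+j}$. Hence $j \notin J$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:MR},~\ref{thm:Cap}, and~\ref{thm:WK}]
Fix a saving $\psi$, and work in its model. Consider an instance of $\Cover$ with $N \geq 1$ distinct subsets of $[m]$, where we may assume that $1 \leq \ell \leq m$. Put $d=\max(1,\lceil \log_2 N \rceil)$, so that $d \leq m$ and $2^d \leq 2N$. Pad the family with empty sets to obtain a list $\calS$ indexed by $\{0,1\}^d$.

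The network $\calN(\calS,\ell,[m])$ has $O(Nm^2)$ vertices, and the number of its sinks is
\[k=O(\ell \cdot (d+m))+m=O(m^2).\]
Merge sinks until a unicast network $\calN'$ is obtained, and output the pair $(D(\calN'),k)$. This takes polynomial time, and the $k$ sources of $\calN'$ form a feedback vertex set of $D(\calN')$. By Lemmas~\ref{lemma:merge},~\ref{lemma:digraph}, and~\ref{lemma:cover}, we have $\psi(D(\calN')) \geq k$ if and only if $\calN'$ is solvable, and this holds if and only if $[m]$ is the union of at most $\ell$ of the given sets.

We have thus obtained a polynomial parameter transformation from $\Cover$ parameterized by $m$, and the three theorems follow from Theorem~\ref{thm:cover}. Outputting $\calN'$ instead gives the corresponding statements for unicast networks.
\end{proof}

\subsection{An Unconditional Lower Bound}

Finally, we show that a single selector can store an arbitrary family of sets, in such a way that the family can be read off the savings of its vertex-deleted subgraphs.

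\begin{proof}[Proof of Theorem~\ref{thm:mimic}]
Fix a saving $\psi$ and an even integer $m \geq 2$. Put $d=m$, and identify the strings in $\{0,1\}^d$ with the subsets of $[m]$. For a family $\calF$ of subsets of $[m]$ of size $m/2$, let $\calS_\calF$ be the list with $S_z=z$ if $z \in \calF$ and $S_z=\emptyset$ otherwise.

Make the network $\calN(\calS_\calF,1,[m])$ unicast, by a sequence of merges that does not depend on $\calF$. Let $D_\calF$ be the associated directed graph, and let $T$ be the set of sources. The set $T$ does not depend on $\calF$, and it is a feedback vertex set of size $k=\Theta(m)$.

The payload message $x_{2d+j}$ is demanded by exactly two sinks, namely its holding sink and $w_j$. We merge them with $w_j$ in the role of $t_2$, and denote the new source by $g_j$. For $J \subseteq [m]$, put $X_J=\{g_j \mid j \notin J\} \subseteq T$. The graph $D_\calF-X_J$ is associated with the unicast network obtained by deleting the sources in $X_J$ and turning their sinks into ordinary vertices. For $j \notin J$, the remaining sink of the $j$th merging gadget is fed only by a path from the former holding sink, so the gadget places no requirement on $w_j$. By Lemma~\ref{lemma:merge}, this unicast network is therefore solvable if and only if $\calN(\calS_\calF,1,J)$ is.

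By Lemmas~\ref{lemma:digraph} and~\ref{lemma:cover}, we have $\psi(D_\calF-X_J)=k-m+|J|$ if and only if $J$ is contained in a member of $\calS_\calF$. This always holds for $J=\emptyset$. So, for every set $J$ of size $m/2$,
\[J \in \calF \quad \Longleftrightarrow \quad \psi(D_\calF-X_J)-\psi(D_\calF-X_\emptyset)=m/2.\]
The difference on the right is unchanged if $D_\calF$ is replaced by a graph that mimics $(D_\calF,T)$. Hence no directed graph mimics $(D_\calF,T)$ for two different families $\calF$.

There are $2^{\binom{m}{m/2}}$ families. On the other hand, up to renaming the vertices outside $T$, there are at most $2^{s^2}$ directed graphs with at most $s$ vertices that contain $T$. It follows that for some $\calF$, every graph that mimics $(D_\calF,T)$ has at least
\[\binom{m}{m/2}^{1/2} \geq \frac{2^{m/2}}{\sqrt{m+1}}=2^{\Omega(k)}\]
vertices.
\end{proof}

\end{document}
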